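# The Cost of Solver Discontinuities in Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulation code with termination tests turns a smooth cost function into a discontinuous one. The resulting error is usually described by a bound $\varphi$ on its size. From such a bound alone, no algorithm can guarantee a gradient smaller than order $\sqrt\varphi$.

We assume instead that the error is $\lambda$-Lipschitz on each of $m$ unknown sets that cover $\mathbb R^n$. The sets may have any shape, and the jumps between them any size. Consider an unconstrained cost with an $L$-Lipschitz gradient and initial gap $F$, and let $\varepsilon\ge200\lambda$ and $T=LF/\varepsilon^2$. We give a randomized algorithm that, knowing $L$, $F$ and $m$, finds a point with gradient norm at most $\varepsilon$, with probability at least $3/4$, in
$$O\big((n+\sqrt{mn})\,\lceil T\rceil\big)$$
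evaluations. We prove that this is optimal whenever $T\ge C$ and $n\ge CT\ln(2mn)$, where $C$ is an absolute constant. In that range, up to $n$ solver branches cost only a constant factor more than exact evaluations, and deterministic algorithms need at least order $(n+m)T$ evaluations.

The algorithm samples on a very fine mesh, and we bound the number of digits this requires. We also give a convergent adaptive precision version.

**Key words:** Derivative-free optimization, discontinuous approximations, adaptive precision, evaluation complexity, lower bounds, entropy.

## 1 Introduction

Derivative-free methods are often applied to cost functions that are computed by iterative solvers. When a change of the design variable changes an iteration count, the computed cost jumps. Polak and Wetter [14] showed that generalized pattern search can be made to converge in spite of such jumps, provided that a uniform bound $\varphi$ on the error decreases faster than the mesh size.

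Most later work describes the error in the same way. For a cost with an $L$-Lipschitz gradient, finite difference methods reach gradients of order $\sqrt{nL\varphi}$ [3, 7]. Limits on the admissible error for convex problems are given in [13], which also discusses errors that are globally Lipschitz. For exact values, Xia and Yuan [19] proved that order $nLF/\varepsilon^2$ evaluations are necessary in high dimension.

A uniform bound ignores the origin of the jumps. For each fixed iteration count, a solver typically computes a smooth function, or *branch*, whose derivative is almost as accurate as its value [8]. One can exploit this by freezing the decisions of the solver [4], or by using derivatives and disregarding values [18]. Manifold sampling [11] treats continuous selections whose active branches are known. All of these approaches need more from the code than its output. The closest black-box model that we know is that of Ar, Lipton, Rubinfeld and Sudan [1], in which each reply comes from one of several unknown algebraic functions.

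In this paper we determine how many evaluations are needed when each reply comes from one of $m$ unknown branches, selected by an arbitrary function of the design variable. Order $n+\sqrt{mn}$ evaluations per iteration suffice, and the attainable gradient norm is proportional to the Lipschitz constant of the error along a branch (Theorem 5.4). The size of the jumps plays no role. In high dimension no algorithm does better, even if the code reports which branch it used (Theorem 5.8). We know of no earlier complexity bound for this model with $m>1$.

The upper bound rests on the fact that a selection among $m$ branches carries at most $\ln m$ units of information, so that it can imitate a false slope at only a few scales. This use of entropy is borrowed from [9, 15]. The lower bound uses a chain of hidden directions as in [6], a smooth selector of the last active link in the spirit of [2], and the separation into chain variables and a gated workspace used in [19]. The new ingredient is a family of branches whose replies reveal nothing until a branch index is drawn twice.

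## 2 Notation

1. $\|\cdot\|$ is the Euclidean or operator norm, and $B(x,r)$ is a closed ball. A *Gaussian vector* is a standard normal vector in $\mathbb R^n$. The letters $c,C$ denote positive absolute constants.

2. Let $\psi(\tau)\triangleq\max\{-1,\min\{1,\tau\}\}$. For a Gaussian vector $w$, integration by parts gives
$$H(a)\triangleq\mathbb E[\psi(\langle a,w\rangle)\,w]=a\,\mathbb P(|\langle a,w\rangle|\le1).$$
Thus $H(a)$ points along $a$. Its norm $h(\|a\|)$ is nondecreasing in $\|a\|$, and
$$0.68\min\{\tau,1\}\le h(\tau)\le\min\{\tau,1\}.\tag{1}$$

3. $\mathrm{Ent}$ and $I$ denote entropy and mutual information, with natural logarithms.

4. We use the inequalities of Pinsker, Hoeffding and Efron–Stein [5], and the following facts [12, 17].
   - A real $\lambda$-Lipschitz function on a subset of $\mathbb R^n$ has a $\lambda$-Lipschitz extension to $\mathbb R^n$.
   - A $\lambda$-Lipschitz function of a Gaussian vector has variance at most $\lambda^2$.
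   - A matrix $W$ with $P\ge n$ independent Gaussian columns satisfies $\mathbb E\|W\|^2\le(\sqrt n+\sqrt P)^2+1\le5P$.
   - A 1-Lipschitz function of a uniform unit vector in $\mathbb R^d$ deviates from its mean by more than $\tau$ with probability at most $2e^{-c\tau^2d}$.

## 3 Minimization Problem

We consider the problem $\min_{x\in\mathbb R^n}f(x)$. We call $x$ *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$.

**Assumption 3.1** The gradient of $f$ is $L$-Lipschitz, and the initial point satisfies $f(x_0)-\inf f\le F$. The numbers $L,F>0$ are known. □

We set $T\triangleq LF/\varepsilon^2$. An algorithm has access only to the values of a fixed function $\tilde f\colon\mathbb R^n\to\mathbb R$.

**Definition 3.2 (Regular Point)** A point $y$ is *$(m,\lambda,R)$-regular* if $B(y,R)$ is the union of $m$ sets on each of which $\tilde f-f$ is $\lambda$-Lipschitz. □

**Assumption 3.3 (Precision Sufficient for $\varepsilon$)** Let $\varrho\triangleq\varepsilon/(200L)$. There are known $m\ge1$ and $R\in(0,\varrho]$ such that, for every $x$, the $(m,\varepsilon/200,R)$-regular points include a measurable subset of $B(x,\varrho)$ with at least 99% of its volume. □

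In particular, Assumption 3.3 holds with $R=\varrho$ if $\mathbb R^n$ is covered by $m$ sets on each of which the error is $\lambda$-Lipschitz, and $\varepsilon\ge200\lambda$. These sets need not even be measurable.

**Example 3.4**

1. *Termination tests* (compare [8]). Let $f(x)=J(x,z^*(x))$, where $z^*=\Phi(x,z^*)$. Suppose that $\Phi$ is bounded, that $\Phi$ and $J$ have bounded Lipschitz derivatives, and that $\|\partial_z\Phi\|\le\theta<1$. The iterates $z_{j+1}=\Phi(x,z_j)$, started from a constant, satisfy $\|z_j-z^*\|=O(\theta^j)$. Differentiating the iteration gives
$$\|Dz_{j+1}-Dz^*\|\le\theta\|Dz_j-Dz^*\|+O(\theta^j),$$
so that $\|Dz_j-Dz^*\|=O((j+1)\theta^j)$. Suppose the code stops, by any rule, at an index $j(x)\in\{j_0,\dots,j_0+m-1\}$ with $j_0\ge1$. With $\varphi=\theta^{j_0}$, the error is $O(\varphi)$ and $\lambda=O(\varphi\ln(1/\varphi))$.

2. *Smooth branches with a bound on values only.* Suppose that each branch $g_j$ has an $L$-Lipschitz gradient and $|g_j-f|\le\varphi$ on $\mathbb R^n$. Then $\|\nabla(g_j-f)\|^2\le8L\varphi$, so $\lambda=\sqrt{8L\varphi}$, with no dependence on $n$.

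3. *Many switches.* Suppose that the error is $(\varepsilon/200)$-Lipschitz on each open cell cut out by $q$ hyperplanes. The points within distance $R$ of one hyperplane fill a fraction at most $2R\sqrt n/\varrho$ of $B(x,\varrho)$. Hence Assumption 3.3 holds with $m=1$ and $R=\varrho/(200q\sqrt n)$, although there may be exponentially many cells. □

**Remark 3.5** The square root of $\varphi$ arises in two ways.

1. *It is unavoidable if one knows only that $|\tilde f-f|\le\varphi$.* Let $\tilde f(x)=L\|x\|^2/4$ and $f_\pm=\tilde f\pm\varphi\sin\tau$, where $\tau=x^1\sqrt{L/(2\varphi)}$. Then $\partial f_\pm/\partial x^1=\sqrt{L\varphi/2}\,(\tau\pm\cos\tau)$. Since $|\tau|+|\cos\tau|\ge1$, no point is $\varepsilon$-stationary for both functions when $\varepsilon<\sqrt{L\varphi/2}$.

2. *It is unavoidable for methods that insist on decreasing $\tilde f$*, such as pattern search [16], even when $m=2$ and $\lambda=0$. Let $f(x)=L\|x\|^2/2$, and obtain $\tilde f$ by subtracting $\varphi$ where $x^1\ge\sqrt{\varphi/L}$. At the global minimizer of $\tilde f$ we have $\|\nabla f\|=\sqrt{L\varphi}$. □

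## 4 Algorithms

### 4.1 Construction of the Search Direction

We would like to take differences only between points on the same branch. In a small cloud of sample points, values from different branches are usually far apart. We therefore sort the values into bins and form pairs within each bin.

This can fail in two ways. Different branches may share a bin, or the choice of branch may be correlated with the position in the cloud. We will show that both effects are negligible if the center and the scale of the cloud are chosen at random.

Let $C_0$ be a sufficiently large absolute constant. Given $G\ge1$, choose an integer $N$ and set $K$ and $Q$ as follows:
$$N\ge C_0(n+\sqrt{mn}),\qquad K=\lceil C_0(1+m/N)^4\ln(2m)\rceil,\qquad Q=\lceil C_0GmNK^2\rceil.\tag{2}$$
Define the scales $r_l\triangleq RQ^{-2l}$ and the mesh size $\Delta\triangleq r_{K+1}$. We write $\lfloor y\rceil$ for $y$ rounded to the mesh $\Delta\mathbb Z^n$.

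**Algorithm 4.1 (Search Direction)**

- **Data:** $x$, $\varepsilon$, and $G\ge\max\{1,\|\nabla f(x)\|/\varepsilon\}$. All random draws are independent.
- **Step 1 (Center and scale).** Draw $Y_0\in B(x,\varrho)$, $k\in\{1,\dots,K\}$ and $U\in[0,1]$ uniformly. Draw Gaussian vectors $Z_1,\dots,Z_{k-1}$ and set $Y=Y_0+\sum_{l<k}r_lZ_l$.
- **Step 2 (Evaluation).** For $i=1,\dots,N$, draw Gaussian vectors $Z_{i,k},\dots,Z_{i,K}$ and set $X_i=\lfloor Y+\sum_{l=k}^Kr_lZ_{i,l}\rceil$. Let $y_i$ be $\tilde f(X_i)/\varepsilon$, rounded to the nearest multiple of $\Delta$.
- **Step 3 (Pairing).** Put $i$ into the bin $\lfloor y_i/(Qr_k)+U\rfloor$. In each bin, pair the first index with the second, the third with the fourth, and so on. Let $P$ be the number of pairs.
- **Step 4.** If $P=0$, return $d=0$. Otherwise return the projection $d$ onto $B(0,1)$ of
$$\hat g=\frac1P\sum_{\text{pairs }(i,i')}\psi\Big(\frac{y_i-y_{i'}}{\sqrt2\,r_k}\Big)\frac{Z_{i,k}-Z_{i',k}}{\sqrt2}.$$

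**Remark 4.2** Passing from the radius $R$ to the mesh size $\Delta$ takes $2(K+1)\log_2Q$ binary digits. For the smallest $N$ allowed by (2), this is $O((1+m/n)^2\ln(2m)\ln(2mnG))$. For $N=\lceil2C_0(n+m)\rceil$, it is $O(\ln(2m)\ln(2mnG))$. □

### 4.2 Fixed and Adaptive Precision Algorithms

**Algorithm 4.3 (Fixed Precision)**

- **Step 0.** Set $M=\lceil200T\rceil$ and $G=M$.
- **Step 1.** For $t=0,\dots,M-1$, obtain $d_t$ from Algorithm 4.1 at $x_t$, and set $x_{t+1}=x_t-\frac{\varepsilon}{10L}d_t$.
- **Step 2.** Return one of $x_0,\dots,x_{M-1}$, chosen uniformly.

For the next algorithm, suppose that for every $\varepsilon>0$ the code can be run at a precision for which Assumption 3.3 holds. The numbers $m$ and $R$ may depend on $\varepsilon$.

**Algorithm 4.4 (Adaptive Precision)**

- **Data:** $x_0$, $\varepsilon_0>0$ and $p\in(0,1)$. Set $t=0$.
- **Step 1.** Using the precision that belongs to $\varepsilon_t$, and $G=\max\{1,\sqrt{2LF}/\varepsilon_t\}$, run Algorithm 4.1 at $x_t$ independently $\lceil800\ln((t+1)(t+2)/p)\rceil$ times. Let $\bar d$ be the average output.
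- **Step 2.** If $\|\bar d\|>1/2$, set $x_{t+1}=x_t-\frac{\varepsilon_t}{10L}\bar d$ and $\varepsilon_{t+1}=\varepsilon_t$. Otherwise call the iteration *refining*, and set $x_{t+1}=x_t$ and $\varepsilon_{t+1}=\varepsilon_t/2$.
- **Step 3.** Increase $t$ by one and return to Step 1.

## 5 Convergence and Complexity Results

### 5.1 Accuracy of the Search Direction

We begin by counting pairs. This is where the term $\sqrt{mn}$ comes from.

**Lemma 5.1 (Number of Pairs)** *Draw $N\ge2$ independent samples from a distribution on at most $m$ classes, and form as many disjoint pairs within classes as possible. With probability at least $1-2/P_0$, the number of pairs is at least*
$$P_0\triangleq\frac{N^2}{16(m+N)}.$$

*Proof.* Let $V$ be $N$ minus the number of occupied classes. There are at least $V/2$ pairs. By convexity, $\mathbb EV$ is smallest for the uniform distribution on $m$ classes. Hence
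$$\mathbb EV\ge\sum_{i=0}^{N-1}\big(1-(1-1/m)^i\big)\ge\sum_{i=0}^{N-1}\frac i{m+i}\ge4P_0.$$
Deleting a sample lowers $V$ by one if that sample shares its class, and leaves $V$ unchanged otherwise. At most $2V$ samples share their class, so the Efron–Stein inequality gives $\operatorname{Var}V\le2\mathbb EV$. By Chebyshev's inequality, $\mathbb P(V<\mathbb EV/2)\le8/\mathbb EV\le2/P_0$. □

Now fix $x$ and an $(m,\varepsilon/200,R)$-regular point $Y_0\in B(x,\varrho)$. Set $a=\nabla f(x)/\varepsilon$ and $\lambda_1=3/200$. The function $f/\varepsilon-\langle a,\cdot\rangle$ is $(2/200)$-Lipschitz on $B(x,2\varrho)$. By Definition 3.2 and Lipschitz extension, there are $\lambda_1$-Lipschitz functions $e_1,\dots,e_m$ on $\mathbb R^n$ and a map $\sigma\colon\mathbb R^n\to\{1,\dots,m\}$ such that
$$\tilde f(y)/\varepsilon=g_{\sigma(y)}(y)\quad\text{on }B(Y_0,R),\qquad g_j\triangleq\langle a,\cdot\rangle+e_j.\tag{3}$$

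Consider a single sample point. Let $Z_1,\dots,Z_K$ be Gaussian vectors and $U_1,\dots,U_{K+1}$ be uniform on $[0,1]$, all independent. Let $\mathcal F_l$ be generated by all the $U$'s and by $Z_1,\dots,Z_l$. Define
$$Y_l=Y_0+\sum_{i\le l}r_iZ_i,\qquad J=\sigma(\lfloor Y_K\rceil),$$
$$\beta_l(j)=\Big\lfloor\frac{g_j(Y_{l-1})}{Qr_l}+U_l\Big\rfloor,\qquad A_l(j)=(\beta_1(j),\dots,\beta_l(j)).$$
The label $J$ is measurable because the mesh is countable. We call $A_l(j)$ the *class* of $j$ at level $l$. The map $A_l$ is $\mathcal F_{l-1}$-measurable.

The next lemma says that, at a typical level, the class is nearly independent of the position, and each class behaves like a single branch.

**Lemma 5.2 (Typical Scales)** *Given $\mathcal F_{l-1}$, let $\theta_l$ be the total variation distance between the law of $(A_l(J),Z_l)$ and the product of its marginals. One can assign to each class $A$ an $\mathcal F_{l-1}$-measurable label $j_l(A)$ such that*
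$$\alpha_l\triangleq\mathbb P\big(|g_J(Y_l)-g_{j_l(A_l(J))}(Y_l)|>r_l/Q\ \big|\ \mathcal F_{l-1}\big)$$
*satisfies*
$$\frac1K\sum_{l=1}^K\mathbb E(\alpha_l+\theta_l)\le2\sqrt{\frac{\ln m}K}.$$

*Proof.* By the chain rule, $\sum_lI(J;Z_l\mid\mathcal F_{l-1})\le\ln m$. Given $\mathcal F_{l-1}$, the class is a function of $J$. Pinsker's inequality therefore gives $\sum_l\mathbb E\theta_l^2\le\frac12\ln m$, and hence $\frac1K\sum_l\mathbb E\theta_l\le\sqrt{\ln m/K}$.

Next let $E_l=\mathrm{Ent}(J\mid A_l(J),\mathcal F_{l-1})\in[0,\ln m]$. Since $A_{l+1}(J)$ determines $A_l(J)$,
$$E_l-E_{l+1}=I\big(J;\,(Z_l,A_{l+1}(J))\ \big|\ A_l(J),\mathcal F_{l-1}\big).\tag{4}$$
Condition on $A_l(J)$ and $\mathcal F_{l-1}$. Let $J'$ have the conditional law of $J$ and be independent of all other variables. The information in (4) is the average relative entropy of the law of $(J,Z_l,A_{l+1}(J))$ with respect to that of $(J',Z_l,A_{l+1}(J))$.

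Consider the set of triples $(j,z,A)$ such that $A_{l+1}(j)=A$ when $Z_l=z$. It has probability one under the first law. If it has probability $\pi$ under the second, then the relative entropy is at least $\ln(1/\pi)\ge1-\pi$. Averaging, we obtain
$$\mathbb P\big(A_{l+1}(J')\ne A_{l+1}(J)\big)\le E_l-E_{l+1}.$$

Let $j_l(A)$ be the first label $j$ that minimizes the conditional probability of $A_{l+1}(j)\ne A_{l+1}(J)$. This label does at least as well as $J'$. Equality of $A_{l+1}(j)$ and $A_{l+1}(J)$ implies $|g_j(Y_l)-g_J(Y_l)|\le Qr_{l+1}=r_l/Q$. Hence $\sum_l\mathbb E\alpha_l\le\ln m$. The claim follows because $K\ge\ln m$. □

**Proposition 5.3** *Under Assumptions 3.1 and 3.3, the output of Algorithm 4.1 satisfies*
$$\mathbb E\,\|d-H(\nabla f(x)/\varepsilon)\|\le1/10.$$

*Proof.* The error never exceeds 2, so centers $Y_0$ outside the regular set of Assumption 3.3 contribute at most $0.02$. Fix a regular $Y_0$ and use the notation above, with $U=U_k$ and $Y=Y_{k-1}$. Write $J_i=\sigma(X_i)$, $A^i=A_k(J_i)$ and $z_i=Z_{i,k}$.

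*Coupling.* Given $k$ and $\mathcal F_{k-1}$, the pairs $(J_i,z_i)$ are independent copies of $(J,Z_k)$. Apply a maximal coupling, conditionally on $A^i$ and independently for each $i$. This yields independent Gaussian vectors $z_i'$ that are independent of $(A^1,\dots,A^N)$ and satisfy $\mathbb P(z_i'\ne z_i)=\theta_k$.

Call $i$ *bad* if $z_i'\ne z_i$, or if $g_{J_i}$ and $g_{j_k(A^i)}$ differ by more than $r_k/Q$ at $Y+r_kz_i$. By Lemma 5.2, the number $D$ of bad indices satisfies
$$\mathbb ED\le2N\sqrt{\ln m/K}.\tag{5}$$

*A likely event.* Let $b=\sqrt{C_0nNK}$. By (2), $Gb/Q\le1/(\sqrt{C_0}\,mK)$ and $P_0\ge C_0n/32$. Let $\mathcal E$ be the event that the following three statements hold.

- (a) All of the at most $NK$ Gaussian vectors drawn by the algorithm have norm at most $b$.
- (b) For all $j$ and all $l\le k$, the number $g_j(Y_{l-1})/(Qr_l)+U_l$ is farther than $5Gb/Q$ from the integers.
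- (c) Pairing the indices by their classes $A^i$, instead of by bins, gives at least $P_0$ pairs.

By Markov's inequality, the uniformity of the $U_l$, and Lemma 5.1,
$$\mathbb P(\mathcal E^c)\le1/C_0+10/\sqrt{C_0}+64/C_0.\tag{6}$$

*On $\mathcal E$, bins and classes give the same pairs.* Rounding moves a point by at most $br_{K+1}$. Thus (a) gives $\|X_i-Y_0\|\le2br_1\le R$, and (3) applies. Since $g_j$ is $2G$-Lipschitz,
$$|y_i-g_{J_i}(Y)|\le5Gbr_k,\qquad|y_i-g_{J_i}(Y+r_kz_i)|\le5Gbr_{k+1}\le r_k/Q.\tag{7}$$
By (b) and the first inequality, the bin of $i$ is $\beta_k(J_i)$.

Now suppose that $\beta_k(j)=\beta_k(j')$, and let $l<k$. The function $g_j-g_{j'}$ is 1-Lipschitz. Its absolute value is at most $Qr_k\le r_l$ at $Y_{k-1}$, and hence at most $3br_l$ at $Y_{l-1}$. By (b), $\beta_l(j)=\beta_l(j')$. Thus equal bins mean equal classes, and the converse is immediate.

*Error decomposition.* From now on, pairs and their number $P$ refer to the pairing by classes. For a pair $\nu=(i,i')$ in the class $A$, set
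$$w_\nu=\frac{z_i'-z_{i'}'}{\sqrt2},\qquad\delta_\nu=\frac{y_i-y_{i'}}{\sqrt2\,r_k},\qquad\xi_\nu=\frac{e_{j_k(A)}(Y+r_kz_i')-e_{j_k(A)}(Y+r_kz_{i'}')}{\sqrt2\,r_k}.$$
Given $k$, $\mathcal F_{k-1}$ and the classes, the $w_\nu$ are independent Gaussian vectors, and $\mathbb E\xi_\nu^2\le\lambda_1^2$.

Call a pair good if neither of its indices is bad. On $\mathcal E$, (7) shows that every good pair satisfies
$$|\delta_\nu-\langle a,w_\nu\rangle|\le|\xi_\nu|+3/Q.$$
Put $\zeta_\nu=\psi(\delta_\nu)-\psi(\langle a,w_\nu\rangle)$ for good pairs, and $\zeta_\nu=-\psi(\langle a,w_\nu\rangle)$ for the others, of which there are at most $D$. On $\mathcal E$,
$$\hat g-H(a)=\Big(\frac1P\sum_\nu\psi(\langle a,w_\nu\rangle)w_\nu-H(a)\Big)+\frac1P\sum_\nu\zeta_\nu w_\nu+\frac1P\sum_{\nu\text{ not good}}\psi(\delta_\nu)\frac{z_i-z_{i'}}{\sqrt2}.$$

The first term has conditional second moment at most $n/P$. Let $W$ and $Z$ be the matrices with columns $w_\nu$ and $z_i$. On $\mathcal E$, the norms of the second and third terms are at most
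$$\frac{\|W\|}{\sqrt P}\bigg(\Big(\frac1P\sum_\nu\xi_\nu^2\Big)^{1/2}+\frac3Q+\sqrt{\frac D{P_0}}\bigg)\qquad\text{and}\qquad\frac{\|Z\|\sqrt D}{P_0}.$$
The event (c) depends only on the classes. The Cauchy–Schwarz inequality and $n\le P_0\le N$ therefore give
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat g-H(a)\|\big]\le\sqrt{\frac n{P_0}}+\sqrt5\Big(\lambda_1+\frac3Q\Big)+\frac{2\sqrt{5N\,\mathbb ED}}{P_0}.\tag{8}$$

By (2), (5) and $N/P_0=16(1+m/N)$, the last term is at most $102\,C_0^{-1/4}$. Also $\sqrt5\lambda_1<0.034$. All other terms in (6) and (8) tend to zero as $C_0$ grows, uniformly in the data. Finally, projection onto the unit ball does not increase the distance to $H(a)$. Hence the total expected error is at most $1/10$ for large $C_0$. □

### 5.2 Convergence to Stationary Points

**Theorem 5.4 (Upper Bound)** *Under Assumptions 3.1 and 3.3, Algorithm 4.3 returns an $\varepsilon$-stationary point with probability at least $3/4$. With the smallest $N$ allowed by (2), it uses $O((n+\sqrt{mn})\lceil T\rceil)$ evaluations.*

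*Proof.* Let $\tau_t=\|\nabla f(x_t)\|/\varepsilon$. Then $\tau_0\le\sqrt{2T}$ and $\tau_{t+1}\le\tau_t+1/10$, so $G=M$ is a valid bound throughout. By Proposition 5.3, the smoothness of $f$, and (1),
$$\mathbb E[f(x_t)-f(x_{t+1})\mid x_t]\ge\frac{\varepsilon^2}{10L}\big(\tau_t(h(\tau_t)-0.1)-0.05\big)\ge\frac{\varepsilon^2}{10L}\big(0.58\cdot\mathbf 1_{\tau_t>1}-0.06\big).$$
Let $\pi$ be the probability that the output is not $\varepsilon$-stationary. Summing over $t$ gives $0.58\pi-0.06\le10T/M\le0.05$. Hence $\pi<1/4$. □

**Theorem 5.5 (Convergence with Adaptive Precision)** *Suppose that Assumption 3.1 holds, and that Assumption 3.3 holds for each $\varepsilon_t$ at the precision used for it. With probability at least $1-p$, Algorithm 4.4 has the following properties.*

1. *There are infinitely many refining iterations, and $\|\nabla f(x_t)\|\le\varepsilon_t$ at each of them. Hence every accumulation point of the refining iterates is stationary.*
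2. *For every $\varepsilon\le\varepsilon_0$, at most $500LF/\varepsilon^2+\log_2(\varepsilon_0/\varepsilon)+1$ iterations have $\varepsilon_t\ge\varepsilon$.*

*Proof.* The bound $G$ is valid as long as $f(x_t)\le f(x_0)$. In that case, Proposition 5.3 and Hoeffding's inequality show that
$$\|\bar d-H(\nabla f(x_t)/\varepsilon_t)\|\le0.15,$$
except with conditional probability $p/((t+1)(t+2))$. These probabilities sum to $p$.

Suppose that this estimate holds, and let $\tau=\|\nabla f(x_t)\|/\varepsilon_t$. If $\|\bar d\|\le1/2$, then $h(\tau)\le0.65$, so $\tau<1$ by (1). Otherwise $\tau\ge h(\tau)>0.35$, and
$$f(x_t)-f(x_{t+1})\ge\frac{\varepsilon_t^2}{10L}\big(\tau(h(\tau)-0.15)-0.05\big)\ge\frac{\varepsilon_t^2}{500L}.$$
By induction, $G$ remains valid. Both claims follow because the total decrease is at most $F$. □

### 5.3 A Matching Lower Bound

We first construct a cost function that can only be minimized in $S$ consecutive stages, where $S\le n/2$. Write $x=(w,z_1,\dots,z_S)$. Each $z_t$ has dimension $n_0=\lfloor n/(2S)\rfloor$, and $w$ has the remaining dimension $n_1\ge n/2$.

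Fix a smooth nondecreasing function $s$ with $s=0$ on $(-\infty,0]$ and $s=1$ on $[1,\infty)$. Since $s\ge0$ and $s''$ is bounded, $|s'|\le C\sqrt s$. Define
$$\omega(z)=12\big(1-s(\|z\|-1)\big)z,\qquad\Gamma(z)=\int_0^{\|z\|}s(2\tau-1)\,d\tau,\qquad\Lambda(p)=\int_{-\infty}^ps(\tau-1)s(4-\tau)\,d\tau.$$
Their first and second derivatives are bounded independently of the dimension, and $\|\omega\|\le24$.

For unit vectors $u_t\in\mathbb R^{n_0}$ and $v_t\in\mathbb R^{n_1}$, $t=1,\dots,S$, set
$$p_t=\langle u_t,\omega(z_t)\rangle,\qquad q_t=\langle v_t,\omega(w)\rangle,\qquad s_t=s(p_t-2),\qquad s_0=1,$$
$$\Theta_t=s_{t-1}\prod_{i=t}^S(1-s_i),\qquad V_t=-q_t-s(q_t-1)(p_t+24).$$
The cost function, before scaling, is
$$f_0=-C_1\sum_t\Lambda(p_t)+\sum_t\Theta_tV_t+C_2\Big(\Gamma(w)+\sum_t\Gamma(z_t)\Big).\tag{9}$$
In stage $t$, one has to learn $v_t$ in order to make $q_t$ large. Only then does $V_t$ reveal $u_t$, which opens the next stage.

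**Lemma 5.6** *If the functions $\phi_1,\dots,\phi_S$ and their first two derivatives are bounded in norm by $\kappa$, then $\sum_t\Theta_t\phi_t$ and its first two derivatives are bounded in norm by $C\kappa$.*

*Proof.* Regard the $s_i$ as the success probabilities of independent trials. Then $\Theta_t$ is the probability that the last success has index $t-1$, so $\sum_t\Theta_t\le1$. For $1\le i<j$, put $\pi_i=\prod_{l>i}(1-s_l)$ and $\pi_{ij}=\prod_{l>i,\,l\ne j}(1-s_l)$. Each $\Theta_t$ is affine in each $s_i$, and differentiation gives
$$\sum_t\Big|\frac{\partial\Theta_t}{\partial s_i}\Big|\le2\pi_i,\qquad\sum_t\Big|\frac{\partial^2\Theta_t}{\partial s_i\partial s_j}\Big|\le2\pi_{ij}.$$
Moreover, $\sum_is_i\pi_i\le1$ and $\sum_{i<j}s_is_j\pi_{ij}\le1$, because these are sums of probabilities of disjoint events.

Differentiate along a unit vector whose block in $z_i$ is $\xi_i$. Then $|\dot s_i|\le C\sqrt{s_i}\,\|\xi_i\|$ and $|\ddot s_i|\le C\|\xi_i\|^2$. The Cauchy–Schwarz inequality gives $\sum_t|\dot\Theta_t|\le C$ and $\sum_t|\ddot\Theta_t|\le C$. The product rule completes the proof. □

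**Lemma 5.7** *For suitable absolute constants $C_1,C_2$, we have $\|\nabla^2f_0\|\le C$ and $f_0(0)-\inf f_0\le CS$. Furthermore, $\|\nabla f_0(x)\|\ge1$ whenever $p_S(x)\le1$.*

*Proof.* The first and last sums in (9) have block diagonal Hessians, and Lemma 5.6 applies to the middle sum. The bound on the gap follows from $f_0(0)=0$, $\Lambda\le3$, $|V_t|\le72$ and $\Gamma\ge0$.

Let $\Psi$ denote the first two terms of (9). Take $C_1=1+144\sup s'$. Then $\partial\Psi/\partial p_i\le-1$ whenever $p_i\in[2,3]$. The gradient of $\Psi$ with respect to any single block is bounded by an absolute constant; let $C_2$ exceed that constant by one. If some block has norm at least one, then the gradient of $f_0$ in that block has norm at least one. So assume that all blocks have norm less than one, where $\omega(z)=12z$.

We use the following observation. If $\|u\|=1$, $\langle u,z\rangle\le1/4$ and $\alpha\ge1$, then
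$$\|-12\alpha u+C_2\nabla\Gamma(z)\|\ge1.\tag{10}$$
Indeed, $\nabla\Gamma(z)=0$ if $\|z\|\le1/2$. Otherwise it is a nonnegative multiple of $z$, which makes an angle of at least $60^\circ$ with $u$.

If some $p_i\in[2,3]$, apply (10) in the block $z_i$. If not, let $t-1$ be the last index with $p_{t-1}>3$, or let $t=1$ if there is none. Then $t\le S$ and $p_t<2$. Near $x$, we have $\Theta_t=1$, and all other $\Theta_i$ vanish.

- If $q_t\le3$, then $\partial\Psi/\partial q_t\le-1$, and (10) applies in the block $w$.
- If $q_t>3$, then $\partial\Psi/\partial p_t\le-1$, and (10) applies in the block $z_t$. □

In the final result, an algorithm is any measurable adaptive rule for choosing queries and an output in $\mathbb R^n$. It may use exact real arithmetic and know all the parameters.

**Theorem 5.8 (Lower Bound)** *There are absolute constants $c,C>0$ with the following property. Suppose that $T\ge C$ and $n\ge CT\ln(2mn)$, and consider a randomized algorithm that makes at most $c(n+\sqrt{mn})T$ evaluations. Then there exist $f$ satisfying Assumption 3.1, a Borel map $\sigma\colon\mathbb R^n\to\{1,\dots,m\}$, and smooth functions $e_1,\dots,e_m$ with*
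$$|e_j|\le\varepsilon^2/L,\qquad\|\nabla e_j\|\le\varepsilon/200,\qquad\|\nabla^2e_j\|\le L,\tag{11}$$
*such that, given the values $\tilde f(x)=f(x)+e_{\sigma(x)}(x)$, the algorithm fails to return an $\varepsilon$-stationary point with probability at least $1/2$.*

*This remains true if each reply includes $\sigma(x)$. For deterministic algorithms, it holds with $c(n+m)T$ evaluations.*

*Proof.* *Scaling.* Let $C_3$ bound $\|\nabla^2f_0\|$, and set
$$f(x)=\frac{4C_3\varepsilon^2}L\,f_0\Big(\frac{L(x-x_0)}{2C_3\varepsilon}\Big).$$
By Lemma 5.7, Assumption 3.1 holds for some $S\le T$ of order $T$, and no point with $p_S\le1$ is $\varepsilon$-stationary. We work with $f_0$, and scale the errors in the same way. Choose all $u_t$ and $v_t$ independently and uniformly. We first treat randomized algorithms with $m>n$.

*The branches.* Let $\eta\in(0,1]$ be a small absolute constant. Write $[y]$ for the representative of $y$ modulo $4\eta$ in $[-2\eta,2\eta)$. Let $m'=\lfloor m/2\rfloor$, and draw independent offsets $c_{j,t}$ uniformly from $[-2\eta,2\eta)$. For $j\le m'$ and $b\in\{0,1\}$, define
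$$e_{j,b}=\sum_t\Theta_t\,[c_{j,t}+2\eta b].$$
By Lemma 5.6, the scaled errors satisfy (11) if $\eta$ is small enough.

The selection is $\sigma(x)=(j(x),b(x))$, where $j(x)$ is specified below. Let $t(x)$ be the largest $t\le S$ with $s_{t-1}>0$. Let $b(x)$ be the unique $b$ such that
$$[c_{j(x),t(x)}+2\eta b-q_{t(x)}(x)]\in[-\eta,\eta).\tag{12}$$

*Blind queries.* Call $x$ *$t$-blind* if $|q_t|\le\eta$ and $|p_i|\le1$ for all $i\ge t$. At such a point, $\Lambda(p_i)=s_i=0$ for $i\ge t$. Also $\Theta_i=0$ for $i>t$, $t(x)\le t$, and $V_t=-q_t$. Put
$$o=[c_{j(x),t}-q_t(x)].$$

If $t(x)<t$, then $\Theta_t=0$, and the reply involves only vectors and offsets with index less than $t$. If $t(x)=t$, then (12) determines $b=b(x)$ from $o$, and
$$V_t+[c_{j(x),t}+2\eta b]=[o+2\eta b].$$
This holds because the two sides are congruent modulo $4\eta$, the left side lies in $[-3\eta,3\eta)$, and the right side lies in $[-\eta,\eta)$.

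Thus, at a $t$-blind point, the value and the label are given by a formula that involves only $x$, $j(x)$, $o$, and the vectors and offsets with index less than $t$.

*An ideal experiment.* We may assume that no query is repeated, and we count the output as a query. Set
$$\mu=\lfloor(\eta/48)^2n_1\rfloor-1,\qquad N_0=\lfloor\sqrt{\mu m'/6}\rfloor.$$
Then $\mu$ is of order $n$, and $N_0$ is of order $\sqrt{mn}$. For small $c$, the queries fit into $S$ consecutive stages of $N_0$ queries each. Give each query a fresh uniform index $j\le m'$. In stage $t$, answer with the formula for $t$-blind points, whether or not the query is $t$-blind. We show that, with probability at least $3/4$, every query is blind for its stage.

The queries in stage $t$ are independent of $u_t,\dots,u_S$. For each such query and each $i\ge t$, the probability that $|p_i|>1$ is therefore at most $2e^{-cn_0}$.

It remains to consider $q_t$. The probability that at least $\mu$ queries in a stage repeat an earlier index of that stage is at most
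$$\binom{N_0}{\mu}\Big(\frac{N_0}{m'}\Big)^{\mu}\le\Big(\frac{eN_0^2}{\mu m'}\Big)^\mu\le2^{-\mu}.$$
The first time that an index $j$ occurs in stage $t$, the offset $c_{j,t}$ has not yet been used. The corresponding $o$ is then uniform, given $v_t$ and the past. We may therefore generate these first values in advance, independently of $v_t$. If $j$ first occurred at a query with block $w'$ and value $o'$, then a later occurrence gives
$$o=[o'-\langle v_t,\omega(w)-\omega(w')\rangle].$$
This reveals at most one linear measurement of $v_t$.

Condition on the earlier stages, the randomness of the algorithm, the first values, and a sequence of indices with at most $\mu$ repetitions. The vector $\omega(w)$ of any query is then determined by at most $\mu$ adaptive linear measurements of $v_t$. Append it to the measured directions and orthonormalize, adding directions if needed to reach $\mu+1$.

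After each measurement, the unmeasured component of $v_t$ is uniform on a sphere in the orthogonal complement. Hence the resulting $\mu+1$ coordinates of $v_t$ have the same law as its first $\mu+1$ coordinates in a fixed basis. Their norm has mean at most $\sqrt{(\mu+1)/n_1}\le\eta/48$. Since $\|\omega\|\le24$, we obtain $\mathbb P(|q_t|>\eta)\le2e^{-cn}$.

Altogether, the probability that some query is not blind is at most
$$SN_0\big(2Se^{-cn_0}+2e^{-cn}\big)+S2^{-\mu}.$$
This is at most $1/4$, because $S\le n$, $N_0\le mn$, and $n_0$ is at least a large multiple of $\ln(2mn)$.

*A fixed code.* Partition $\mathbb R^n$ into cubes of side $\delta$. Let $j(x)$ be constant on each cube, with independent uniform values. The run on this code can be coupled with the ideal experiment until a query is not blind or two distinct queries fall into one cube. The ideal experiment has finitely many distinct queries, so the probability of the second event tends to zero with $\delta$.

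For small $\delta$, the output therefore satisfies $p_S\le1$ with probability at least $1/2$. By averaging, the same holds for some fixed choice of the vectors, the offsets and the map $j$.

*The remaining cases.* For a deterministic algorithm with $m>n$, take $N_0=m'$ and use the indices $1,\dots,m'$ in order in each stage. There are then no repetitions. Choose a realization in which all queries are blind, define $j(x)$ at the queries accordingly, and set $j(x)=1$ elsewhere.

If $m\le n$, take zero errors, a constant $\sigma$, and $N_0=\mu$. Each reply in stage $t$ is then determined by the earlier data and the single linear measurement $q_t$, and the same estimates apply. This case recovers the order of the lower bound in [19]. □

By (11), these instances satisfy Assumption 3.3 with $R=\varrho$. Thus Theorems 5.4 and 5.8 match, up to an absolute constant, throughout the range of Theorem 5.8.

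## 6 Conclusion

When a code switches among $m$ branches with accurate slopes, neither the size nor the location of its jumps limits the attainable accuracy. The jumps affect the number of evaluations. In high dimension, they multiply its worst-case order by exactly $1+\sqrt{m/n}$. For the solver in Example 3.4(1), an error of order $\varphi$ permits gradients of order $\varphi\ln(1/\varphi)$, whereas a uniform error bound alone permits only order $\sqrt\varphi$.

These results concern unconstrained problems and assume a known bound on $m$. Our constants are large, and our mesh is finer than standard floating point arithmetic provides. We have not determined the best trade-off between digits and evaluations, the complexity in low dimension, or whether the deterministic lower bound is attained.

## References

[1] S. Ar, R. J. Lipton, R. Rubinfeld, and M. Sudan. Reconstructing algebraic functions from mixed data. *SIAM Journal on Computing*, 28, 1998.

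[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

[3] A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Foundations of Computational Mathematics*, 22, 2022.

[4] H. G. Bock. Numerical treatment of inverse problems in chemical reaction kinetics. In *Modelling of Chemical Reaction Systems*. Springer, 1981.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[7] A. Chaudhry and K. Scheinberg. On complexity of model-based derivative-free methods. arXiv:2510.14935, 2025.

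[8] J. C. Gilbert. Automatic differentiation and iterative processes. *Optimization Methods and Software*, 1, 1992.

[9] M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Annals of Mathematics*, 175, 2012.

[10] J. Larson, M. Menickelly, and S. M. Wild. Derivative-free optimization methods. *Acta Numerica*, 28, 2019. (General background.)

[11] J. Larson, M. Menickelly, and B. Zhou. Manifold sampling for optimizing nonsmooth nonconvex compositions. *SIAM Journal on Optimization*, 31, 2021.

[12] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

[13] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, and A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.

[14] E. Polak and M. Wetter. Generalized pattern search algorithms with adaptive precision function evaluations. Technical report, Electronics Research Laboratory, University of California, Berkeley, 2001.

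[15] T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum of Mathematics, Pi*, 4, 2016.

[16] V. Torczon. On the convergence of pattern search algorithms. *SIAM Journal on Optimization*, 7, 1997.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] D. N. Wilke, S. Kok, J. A. Snyman, and A. A. Groenwold. Gradient-only approaches to avoid spurious local minima in unconstrained optimization. *Optimization and Engineering*, 14, 2013.

[19] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
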